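\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\oF}{\overline F}
\newcommand{\oH}{\overline H}
\newcommand{\wP}{\widetilde P}
\DeclareMathOperator{\sgn}{sgn}

\title{What simultaneous death times reveal about dependent censoring\\
under affiliation or shared frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinary right-censored data cannot tell whether censoring is independent. We show that recorded ties can, under a qualitative assumption on the dependence and without any copula family, parametric margin, covariate or sensitivity parameter. Suppose that the times are grouped into $K$ periods, in each of which a death, a censoring and a tie all have positive probability, and that the two times are affiliated (totally positive of order two). We characterize the possible laws of the data and find the exact identified interval for each marginal and joint survival probability. The intervals reduce to points when ties are no more frequent than chance predicts. The result carries over to the extended Marshall--Olkin model with affiliated individual shocks when the common shock is recorded. For balanced cell probabilities, the bounds are estimated from $n$ subjects at the minimax rate $\min(1,\sqrt{K/n})$. In continuous time we also treat a general square-integrable shared frailty process. There we obtain the best lower bound on survival in terms of the observed hazards and the rate of ties, provided that the censoring hazard is at least the death hazard.
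\end{abstract}

\section{Introduction}
A survival time $T$ is often cut short by a censoring time $C$, so that the record contains only $Y=\min(T,C)$ and the indicator of $T\le C$. The Kaplan--Meier (KM) estimator treats the two times as independent. By the theorem of Tsiatis \cite{Tsi}, such records can neither confirm nor refute this assumption, and without it one is left with the wide bounds of Peterson \cite{Pet}, refined in \cite{BM}. One remedy is to let the analyst supply the strength of the dependence, through a hazard ratio \cite{SR}, a copula \cite{KM,ZK,RW} or a selection function \cite{ScR}. Another is to identify it from parametric or semiparametric structure \cite{CV,DV}, or from an excluded covariate within the Archimedean class \cite{Ted}.

Escobar-Bach and Helali \cite{EH} use a different source of information, the event $T=C$. In the generalized Marshall--Olkin (GMO) model \cite{MO,LP}, one has $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$ for three independent shocks. They show that the KM estimator remains consistent in this model, and that the ties identify the joint law and Kendall's tau. This relies on the common shock being the only source of dependence, and they point to the extended model of \cite{PK}, where $X_1$ and $X_2$ are dependent, as the next step. That model has since been studied with Bernstein polynomials \cite{Hel} and with parametric copulas and margins \cite{CG}. Sharp identified sets within the GMO model, when ties are not recorded, are given in \cite{GHW}.

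Ties also arise whenever times are grouped into days, months or inspection intervals. The earlier work closest to ours is that of Crowder \cite{Cr96,Cr97}, who observed that independence restricts the frequency of ties in discrete time and derived a test. Such a test can reject independence. Without a further assumption, a rejection does not say how large the bias is, and an acceptance does not show that the bias is small.

Here we determine what ties say about survival when the form of the dependence is unknown. Our main assumption is affiliation \cite{Kar,MW}, which covers Gaussian copulas with positive correlation, classical shared frailty models, and all models in which both times increase in likelihood ratio with one latent factor. Under affiliation we find all the restrictions on the data and the sharp survival bounds, in closed form. Independence of censoring then becomes an identified property. We also treat a frailty that varies arbitrarily over time, for which affiliation can fail. To our knowledge these are the first bounds that shrink to the KM curve under independence while using only the first event, a tie indicator and a qualitative assumption.

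Section \ref{sec:model} contains the identification results and Section \ref{sec:est} the estimation theory. Section \ref{sec:num} gives an example and Section \ref{sec:con} concludes. The proofs are collected in Section \ref{sec:pro}.

\section{Model and identified sets}\label{sec:model}
Let $T$ and $C$ take values in $\{1,\dots,K+1\}$, where $K+1$ means after the end of the study. As in \cite{EH}, we observe $(Y,\ind_{\{T\le C\}},\ind_{\{C\le T\}})$. Thus the status of both events is known for the period of the first one. This is the case for two components inspected periodically. It is also the case in a trial where patients leave at the start of a period and their vital status is checked once more at its end.

Write $p_{ts}=\PP(T=t,C=s)$, $\wP(t,s)=\PP(T>t,C>s)$ and $\oF_T(t)=\wP(t,0)$. The law of the data is given by
\[
a_k=\PP(T=k<C),\quad b_k=\PP(C=k<T),\quad d_k=\PP(T=C=k),\quad r_k=\PP(Y>k),
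\]
for $1\le k\le K$, with $r_0=1$. For grouped times we assume throughout that
\begin{equation}\label{pos}
a_k,\,b_k,\,d_k>0\quad(1\le k\le K),\qquad r_K>0.
\end{equation}
Put $e_k=a_k+d_k$ and $e_{K+1}=r_K$. The KM estimator converges to $\oF_{\rm KM}(t)=\prod_{k\le t}(1-e_k/r_{k-1})$. Define
\[
\theta_k=\frac{d_k\,r_{k-1}}{(a_k+d_k)(b_k+d_k)},\qquad
m_k=r_{k-1}\Big(1-\frac1{\theta_k}\Big)=r_k-\frac{a_kb_k}{d_k},
\]
with $m_0=1$ and $m_{K+1}=0$. The number $\theta_k$ compares the frequency of ties among subjects at risk with what chance would produce. It is a grouped version of the cross-ratio of Clayton and Oakes \cite{Cla,Oak}, taken on the diagonal. We also need the products
\begin{equation}\label{prod}
\Gamma_k=\prod_{j\le k}\Big(1+\frac{d_j}{a_j}\Big),\qquad
\Xi_k=\prod_{j\le k}\Big(1+\frac{d_j}{b_j}\Big),\qquad
\Omega_k=\prod_{j\le k}\Big(1+\frac{b_j}{r_j}\Big),
\end{equation}
and, for $0\le s\le t\le K$,
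\begin{equation}\label{LU}
L(t,s)=\max_{s\le u\le t}\Big\{r_u-\sum_{u<v\le t}e_v\frac{\Gamma_{v-1}}{\Gamma_u}\Big\},\qquad
U(t,s)=r_t+\sum_{s<u\le t}b_u\frac{\Xi_u}{\Xi_t}.
\end{equation}

\subsection{Affiliated lifetimes}
The pair $(T,C)$ is \emph{affiliated} if $p_{ts}\,p_{t's'}\ge p_{ts'}\,p_{t's}$ whenever $t<t'$ and $s<s'$. If a density satisfies this inequality, so does every grouping of it into intervals.

\begin{thm}\label{main}
Consider a law of the data satisfying \eqref{pos}.
\begin{enumerate}[i)]
\item It is generated by some affiliated pair if and only if $m_1\ge m_2\ge\dots\ge m_K\ge0$.
\item In that case, for $0\le s\le t\le K$, the values of $\wP(t,s)$ over all such pairs form exactly the interval $[L(t,s),U(t,s)]$. One pair attains $L$ at all these points $(t,s)$, and one pair attains $U$ at all of them.
\item An affiliated pair is independent if and only if $m_1=0$.
\end{enumerate}
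\end{thm}

Taking $s=0$ gives the identified set of $\oF_T(t)$. The case $t<s$ follows by exchanging $T$ and $C$. The pairs built in the proof are one-factor models with monotone likelihood ratios, so the intervals are sharp in that smaller class too.

The proof reads $(m_k)$ as the survival function of a hidden common shock. This shock starts the two risks, whereas the Marshall--Olkin shock ends both lives. The upper bound arises when deaths fall at random among the exposed subjects, which gives a Markov law of Freund's type \cite{Fre}. The lower bound arises when deaths occur in order of exposure.

\begin{rem}
One has $\oF_{\rm KM}(t)=r_t+\sum_{u\le t}b_u\prod_{u<k\le t}(1-e_k/r_{k-1})$. The bound $U(t,0)$ is the same expression with $e_k/r_{k-1}$ multiplied by $\theta_k\ge1$. So if $m_2>0$, the KM limit lies strictly above the whole identified set for every $t\ge2$.
\end{rem}

The theorem applies directly to the extended model proposed for study in \cite{EH}.

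\begin{coro}\label{egmo}
Let $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$ be grouped times, where $(X_1,X_2)$ is affiliated and satisfies \eqref{pos}. Let $X_3$ be independent of $(X_1,X_2)$, with survival function $\oF_3$ and $\oF_3(K)>0$. Suppose that $\ind_{\{X_3=Y\}}$ is also recorded. Then $\oF_3$ and the quantities $m_k,L,U$ of the pair $(X_1,X_2)$ are identified. For $s\le t\le K$, the identified set of $\wP(t,s)$ is
\[
[\oF_3(t)L(t,s),\ \oF_3(t)U(t,s)].
\]
The three shocks are mutually independent if and only if $m_1=0$.
\end{coro}

Let $\tau=\EE[\sgn(T-T')\sgn(C-C')]$ be Kendall's tau, where $(T',C')$ is an independent copy of $(T,C)$.

\begin{prop}\label{tau}
For an affiliated pair, $\ 2\,\EE[m_Y\ind_{\{T=C\}}]\le\tau\le2\,\EE[m_Y]$.
\end{prop}

We do not claim that these two bounds are sharp. In a grouped GMO model the left-hand side equals $\tau$, which is the discrete form of Proposition 2 of \cite{EH}.

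\subsection{A one-sided condition}
Part of Theorem \ref{main} needs only that the censoring hazard in a period is largest for the subjects who die in that period:
\begin{equation}\label{D}
\PP(C=k\mid C\ge k,T=t)\le\PP(C=k\mid C\ge k,T=k),\qquad k<t,
\end{equation}
whenever the left-hand side is defined. Set $\Delta=1-\Omega_K/\Gamma_K$.

\begin{prop}\label{oneside}
Under \eqref{D}, we have $\wP(t,s)\ge L(t,s)$ for $s\le t\le K$, and
\[
\max_{t\le K}|\oF_T(t)-\oF_{\rm KM}(t)|\le\Delta,
\]
where $\Delta=0$ if and only if every $\theta_k$ equals $1$. Condition \eqref{D} holds whenever $C=\min(C_1,\dots,C_j)$ and $(T,C_1,\dots,C_j)$ is affiliated in the sense of \cite{MW}.
\end{prop}

\begin{rem}
Some assumption of this kind is necessary. Let $X_1$ and $C$ be independent and let $T=\min(X_1,C+1)$. This is a delayed common shock, as in Lemma 1 of \cite{EH}. The pair is associated, being an increasing function of independent variables, and its data have the same law as those of $(X_1,C)$. Yet every censored subject dies by the next period.
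\end{rem}

\subsection{A shared frailty process}
We now pass to continuous time on an interval $[0,t_0]$. Let $(Z_u)$ be a jointly measurable nonnegative process with $\EE\int_0^{t_0}Z_u^2\,du<\infty$, and suppose that
\begin{equation}\label{frail}
\PP(T>t,C>s\mid Z)=\exp\Big(-\int_0^t\lambda_1(u)Z_u\,du-\int_0^s\lambda_2(u)Z_u\,du\Big).
\end{equation}
No Markov, monotonicity or stationarity property is imposed on $Z$. A deterministic factor can be moved between $Z$ and the $\lambda_j$, so we normalize by $\EE[Z_u\mid Y>u]=1$. Then $\lambda_1$ and $\lambda_2$ are the observed cause-specific hazards. With $\lambda=\lambda_1+\lambda_2$,
\[
\oH(t):=\PP(Y>t)=e^{-\int_0^t\lambda},\qquad \oF_{\rm KM}(t)=e^{-\int_0^t\lambda_1}.
\]
Put $\theta(u)=\EE[Z_u^2\mid Y>u]$ and $\sigma=\sqrt{\theta-1}$. We assume that $\lambda_1,\lambda_2,\theta$ are continuous and positive. Ties on fine grids identify $\theta$.

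\begin{lem}\label{ties}
For $0<t\le t_0$ and $h=t/K$, as $K\to\infty$,
\[
h^{-1}\,\PP\big(\lceil T/h\rceil=\lceil C/h\rceil\le K\big)\longrightarrow\int_0^t\theta\lambda_1\lambda_2\oH\,du .
\]
\end{lem}

Fix $t\le t_0$. Let $\varphi:[0,t]\to[0,\pi/2)$ be the unique solution of
\begin{equation}\label{phi}
-\varphi'(u)=\tfrac12\lambda(u)\min\{\sigma(u),\cot\varphi(u)\},\qquad\varphi(t)=0,
\end{equation}
where $\cot0=+\infty$.

\begin{thm}\label{frailty}
In the model \eqref{frail}:
\begin{enumerate}[i)]
\item $|\oF_T(t)-\oF_{\rm KM}(t)|\le\frac12\int_0^t\lambda_2\sigma\,du$.
\item If $\lambda_1\le\lambda_2$ on $[0,t]$, then
\begin{equation}\label{speed}
\oF_T(t)\ \ge\ \oF_{\rm KM}(t)\exp\Big(-\int_0^t\lambda_2\min\{1,\sigma\tan\varphi\}\,du\Big).
\end{equation}
The right-hand side is the infimum of $\oF_T(t)$ over all frailty processes with the same $(\lambda_1,\lambda_2,\theta)$ on $[0,t_0]$.
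\item If in addition $\lambda_1/\lambda_2$ is nonincreasing, the supremum is $\oF_{\rm KM}(t)$.
\end{enumerate}
\end{thm}

When $\lambda_1=\lambda_2$, the bound reads $\oF_T(t)\ge\oF_{\rm KM}(t)\cos\varphi(0)$. It then limits the angle through which the conditional survival function can turn in $L^2$, in the manner of the Mandelstam--Tamm inequality \cite{MT}. Unequal hazards need a different argument.

\begin{rem}
The condition $\lambda_1\le\lambda_2$ cannot be dropped from \eqref{speed}. The gamma frailty law $\wP(t,s)=(\nu e^t+(1-\nu)e^s)^{-1}$ has $\lambda_1=\nu$, $\lambda_2=1-\nu$ and $\sigma=1$. As $t\to0$, $\log(\oF_T/\oF_{\rm KM})\sim-\nu(1-\nu)t^2/2$, whereas the exponent in \eqref{speed} is asymptotic to $-(1-\nu)t^2/4$. So the inequality fails for every $\nu\in(1/2,1)$.
\end{rem}

\section{Estimation}\label{sec:est}
We return to grouped times and observe $n$ independent subjects. Let $\hat a_k,\hat b_k,\hat d_k,\hat r_k$ be the empirical frequencies. In \eqref{prod}, replace each ratio $x_k/y_k$ by $\hat x_k/(\hat y_k+1/n)$. Inserting these products and the frequencies in \eqref{LU} gives $\hat L$ and $\hat U$. We also set $\hat\Delta=(1-\hat\Omega_K/\hat\Gamma_K)_+$.

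For $B\ge16$, let $\mathcal R$ be the set of laws satisfying \eqref{pos}, \eqref{D} and
\[
\frac1{BK}\le a_k,b_k\le\frac BK,\qquad d_k\le\frac B{K^2},\qquad r_K\ge\frac1B .
\]
These are the orders obtained by cutting the study into $K$ equal periods, when the joint density is bounded and the cause-specific hazards are bounded above and away from zero. No smoothness is imposed. A period contains on average at most $Bn/K^2$ ties, so most periods may contain none. Put $\varepsilon_n=\min(1,\sqrt{K/n})$.

\begin{thm}\label{est}
Let $n\ge1$ and $K\ge2$.
\begin{enumerate}[i)]
\item There is a constant $c_B$, depending only on $B$, such that for every law in $\mathcal R$,
\[
\EE\Big[\max_{s\le t}|\hat L-L|+\max_{s\le t}|\hat U-U|+|\hat\Delta-\Delta|\Big]\le c_B\,\varepsilon_n .
\]
\item For every $\delta\in(0,1)$, $\mathcal R$ contains an independent law $P_0$ and an affiliated law $P_1$ with the following properties. They have the same KM limit, and the laws of their samples are within $\delta$ in total variation. Under $P_0$, $L(K,0)=U(K,0)=\oF_{\rm KM}(K)$. Under $P_1$,
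\[
U(K,0)\le\oF_{\rm KM}(K)-\delta\varepsilon_n/700 .
\]
\end{enumerate}
\end{thm}

By Le Cam's two-point method, $\varepsilon_n$ is therefore the minimax rate for each of $L$ and $U$ over the affiliated laws in $\mathcal R$. Uniformly consistent estimation is possible exactly when $n/K\to\infty$. When $d_k$ is of order $K^{-2}$, this means that the expected total number of ties diverges.

By Markov's inequality, the band $[\hat L-c_B\varepsilon_n/\alpha,\ \hat U+c_B\varepsilon_n/\alpha]$ covers $\wP$ on $\{s\le t\}$ with probability at least $1-\alpha$ for all these laws. Now consider testing independence against the laws in $\mathcal R$ whose KM bias is at least $\epsilon$. The test that rejects when $\hat\Delta>\epsilon/2$ has both error probabilities at most $2c_B\varepsilon_n/\epsilon$. If $\epsilon\le\delta\varepsilon_n/700$, the two error probabilities of any test sum to at least $1-\delta$.

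\section{A numerical illustration}\label{sec:num}
Take $\wP(t,s)=2/(e^t+e^s)$, which has a Clayton survival copula with Kendall's tau $1/3$. This law is affiliated. It also has the form \eqref{frail}, with $\lambda_1=\lambda_2=1/2$ and $\theta=2$. As the grid is refined, the sums in \eqref{LU} converge to
\[
U(t,0)=e^{-t}(1+t/2),\qquad
L(t,0)=\begin{cases}1-t/2,&t\le1,\\ e^{1-t}/2,&t\ge1.\end{cases}
\]
For $t\le\pi/2$, the bound \eqref{speed} equals $e^{-t/2}\cos(t/2)$. Table \ref{tab} evaluates these formulas. At $t=1$, affiliation reduces Peterson's interval to about one sixth of its length and excludes the KM limit. The frailty bound is within $0.006$ of the true value.

\section{Conclusion}\label{sec:con}
In the GMO model, ties determine the dependence. For affiliated grouped times they still decide whether censoring is independent, and they place each survival probability in a sharp interval. For balanced cells this interval can be estimated at the optimal rate.

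Several questions remain. Our identified sets are pointwise, and we have not described all survival curves compatible with the data. In the frailty model, we have not found the sharp lower bound when $\lambda_1>\lambda_2$ or the sharp upper bound for a general hazard ratio, and we have not studied estimation. Finally, the constant in Theorem \ref{est} is not meant for practical use, so a limit theory for the case $n\ll K^2$ would be valuable.

\section{Proofs}\label{sec:pro}

\noindent\textbf{Proof of Theorem \ref{main}}: Put $q_k=e_k(b_k+d_k)/d_k$ and $\gamma_k=d_k/e_k\in(0,1)$. Then
\[
m_k=r_{k-1}-q_k,\qquad q_k>e_k,\qquad\gamma_kq_k=b_k+d_k .
\]

\emph{Step 1: necessity in i), and iii).} Let the pair be affiliated. For $k<K$ and $t,s>k$, two applications of affiliation give
\[
p_{tk}\,p_{ks}\,p_{k+1,k+1}\le p_{tk}\,p_{k,k+1}\,p_{k+1,s}\le p_{kk}\,p_{t,k+1}\,p_{k+1,s}.
\]
Summing over $t,s>k$ yields $a_kb_k/d_k\le q_{k+1}$, that is, $m_k\ge m_{k+1}$. Moreover
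\[
d_km_k=\sum_{t,s>k}(p_{kk}p_{ts}-p_{tk}p_{ks})
\]
is a sum of nonnegative terms, so $m_k\ge0$. If $m_1=0$, all the terms vanish for $k=1$. Then $p_{ts}=p_{t1}p_{1s}/p_{11}$ for all $t,s$, and the pair is independent. Conversely, independence makes every term vanish.

\emph{Step 2: validity of the bounds.} For $u<k\le K$, sum the inequality $p_{kk}p_{tu}\le p_{ku}p_{tk}$ over $t>k$. This gives
\[
(1+d_k/b_k)\,\PP(T>k,C=u)\le\PP(T\ge k,C=u).
\]
By iteration, $\PP(T>t,C=u)\le b_u\Xi_u/\Xi_t$ for $u\le t$. Since $\wP(t,s)=r_t+\sum_{s<u\le t}\PP(T>t,C=u)$, we obtain $\wP\le U$.

For $k<v$, sum the inequality $p_{vk}p_{ks}\le p_{kk}p_{vs}$ over $s>k$. This gives
\begin{equation}\label{D2}
\PP(T=v,C\ge k)\le(1+d_k/a_k)\,\PP(T=v,C>k),
\end{equation}
which is a restatement of \eqref{D}. By iteration,
\begin{equation}\label{ipw}
\PP(T=v,C>u)\le e_v\Gamma_{v-1}/\Gamma_u,\qquad0\le u<v\le K+1 .
\end{equation}
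For $s\le u\le t$ we have
\begin{equation}\label{split}
\wP(t,s)\ge\wP(t,u)=r_u-\sum_{u<v\le t}\PP(T=v,C>u).
\end{equation}
Together these give $\wP\ge L$.

\emph{Step 3: a family of laws that generate the data.} Suppose that $m_1\ge\dots\ge m_K\ge0$, and fix $\rho\in[0,1]$. Let $W$ be uniform on $(0,1)$. Call a subject \emph{exposed} in period $k$ if $W\le1-m_k$. Given $W=w$, let $C$ and $T$ be independent, with respective hazards in period $k\le K$
\[
\gamma_k\ind_{\{w\le1-m_k\}}\qquad\text{and}\qquad
y_k\ind_{\{w\le\rho\wedge(1-m_k)\}}+\ind_{\{\rho<w\le x_k\}} .
\]
The numbers $y_k\in(0,1]$ and $\rho=x_0\le x_1\le\cdots$ will be chosen recursively, with $x_k\le\rho\vee(1-m_k)$. Thus only exposed subjects can have an event. The function $\Phi_k(x)=\PP(W\le x,C\ge k)$ is continuous, strictly increasing and does not depend on $\rho$.

Assume that the data are matched in the periods before $k$. The subjects not exposed in period $k$ have mass $m_k$ and are all still at risk. Hence the exposed subjects at risk have mass $r_{k-1}-m_k=q_k$. Let $A_k=\PP(Y\ge k,\,W\le\rho\wedge(1-m_k))$, and define $y_k$ and $x_k$ by
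\[
y_k=\frac{e_k}{A_k\vee e_k},\qquad\Phi_k(x_k)-\Phi_k(x_{k-1})=(e_k-A_k)_+ .
\]
If $A_k\ge e_k$, then $x_k=x_{k-1}$. If $A_k<e_k$, then $A_k<q_k$, so $\rho<1-m_k$ and
\[
\Phi_k(1-m_k)-\Phi_k(x_{k-1})=q_k-A_k>e_k-A_k .
\]
In this case $x_k$ exists and is less than $1-m_k$.

In both cases $\PP(T=k\le C)=e_k$. All these subjects are exposed, so conditional independence gives $\PP(T=C=k)=\gamma_ke_k=d_k$. Also $\PP(C=k\le T)=\gamma_kq_k=b_k+d_k$. So period $k$ is matched. The same induction shows that $A_k,y_k,x_k$ are continuous in $\rho$. Hence the law of $(T,C)$ is continuous in $\rho$.

\emph{Step 4: these laws are affiliated.} Let $f(t|w)$ and $g(s|w)$ be the conditional laws of $T$ and $C$. The composition formula \cite{Kar} reads
\[
p_{ts}p_{t's'}-p_{ts'}p_{t's}=\iint_{w<w'}
\begin{vmatrix}f(t|w)&f(t'|w)\\f(t|w')&f(t'|w')\end{vmatrix}
\begin{vmatrix}g(s|w)&g(s'|w)\\g(s|w')&g(s'|w')\end{vmatrix}dw\,dw'.
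\]
We check that both determinants are nonnegative for $t<t'$ and $s<s'$. Let $j$ be the first period in which $w'$ is exposed. Then $g(\cdot|w')$ vanishes before $j$, and from $j$ onwards $g(\cdot|w)$ is a multiple of $g(\cdot|w')$. So the second determinant is nonnegative if $s<j$ and zero otherwise. The same argument applies to $f$ when $w'\le\rho$.

If $w'>\rho$, then $f(\cdot|w')$ is a point mass at some $l$. If $l\le K$, then $x_l>x_{l-1}$, so $y_l=1$ and $\rho<1-m_l$. Every $w<w'$ then has death hazard one in period $l$. Thus in all cases $f(\cdot|w)$ vanishes after $l$. It follows that $f(t'|w)f(t|w')=0$, and the first determinant is nonnegative. This completes i).

\emph{Step 5: the two ends.} For $\rho=1$ we have $A_k=q_k$ and $y_k=d_k/(b_k+d_k)$. A subject censored in period $u$ is exposed from then on, so $\PP(T>t,C=u)=b_u\Xi_u/\Xi_t$. Hence $\wP=U$.

For $\rho=0$ we have $\{T\le t\}=\{W\le x_t\}$. Given $s\le t$, let $u^*$ be the largest $u\in\{0,\dots,t\}$ with $1-m_u\le x_t$, and take $u=s\vee u^*$. A subject with $T>t$ is not exposed in period $u^*$, so has $C>u^*$. Hence \eqref{split} is an equality. A subject with $T\le t$ is exposed in every period $k$ with $u<k\le t$. Hence \eqref{D2} is an equality for $u<k<v\le t$, and so is \eqref{ipw}. This shows that $\wP(t,s)\le L(t,s)$, and Step 2 gives equality.

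All intermediate values are attained, by continuity in $\rho$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{egmo}}: Let $a_k,b_k,d_k,r_k$ refer to $(X_1,X_2)$. The four possible records with $Y=k\le K$ have probabilities
\[
r_{k-1}\PP(X_3=k),\qquad a_k\oF_3(k),\qquad b_k\oF_3(k),\qquad d_k\oF_3(k).
\]
Dividing the first by $\PP(Y\ge k)=r_{k-1}\oF_3(k-1)$ gives the hazard of $X_3$. So the law of the data determines $\oF_3$ and $(a_k,b_k,d_k)$, and is determined by them. For $s\le t$ we have $\wP(t,s)=\oF_3(t)\PP(X_1>t,X_2>s)$, and Theorem \ref{main} applies. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{tau}}: Split the expectation according to $k=\min(Y,Y')$. The value $K+1$ contributes nothing. For $k\le K$, pairs with $T=T'=k$ or $C=C'=k$ also contribute nothing. A tie paired with a subject who outlives period $k$ contributes $2d_kr_k$. A death alone paired with a censoring alone contributes $-2a_kb_k$. These two terms sum to $2d_km_k$.

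A censoring alone paired with a subject who outlives period $k$ contributes
\[
2b_kr_k\sum_{t,t'}\sgn(t'-t)\,\mu(t)\mu'(t'),
\]
where $\mu$ is the law of $T$ given $C=k<T$ and $\mu'$ is its law given $Y>k$. By affiliation, $\mu'$ dominates $\mu$ in likelihood ratio, so the sum is nonnegative. By \eqref{D2}, $\mu'\ge(1-m_k/r_k)\mu$. The sum vanishes when $\mu'$ is replaced by $\mu$, so it is at most $m_k/r_k$. The contribution therefore lies in $[0,2b_km_k]$. By symmetry, the remaining case contributes a number in $[0,2a_km_k]$. Summing over $k$ proves the result. In a GMO model $\mu=\mu'$, and these last two contributions vanish. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{oneside}}: The proof of $\wP\ge L$ used only \eqref{D2}. Summing \eqref{D2} over $v>k$ gives $b_k/r_k\le d_k/a_k$, with equality exactly when $\theta_k=1$. So $\Omega_k/\Gamma_k$ is nonincreasing, and the statement on $\Delta=0$ follows.

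We have $\oF_{\rm KM}(t)=r_t\Omega_t$. Hence the KM limit puts mass $e_v\Omega_{v-1}$ on each $v\le K+1$. By \eqref{ipw} with $u=0$, this mass is at least $(1-\Delta)\PP(T=v)$. The two laws are therefore within $\Delta$ in total variation.

For the last statement we use Theorem 5 of \cite{MW}: for an affiliated vector, the conditional expectation of a nondecreasing function, given that the vector lies in a rectangle, is nondecreasing in the endpoints of the rectangle. Applied to $\ind_{\{C>k\}}$ and the rectangle $\{T=t,\ C_i\ge k\text{ for all }i\}$, it gives \eqref{D}. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{ties}}: Let $f_j(u)=\lambda_j(u)Z_u\exp(-\int_0^u\lambda_jZ)$ be the conditional densities. They are random elements of $L^2[0,t]$ with $\EE\|f_j\|^2<\infty$. Let $\Pi_h$ be the projection that averages over the cells of the grid. The left-hand side equals $\EE\langle\Pi_hf_1,\Pi_hf_2\rangle$. Since $\Pi_h$ converges strongly to the identity, dominated convergence gives the limit $\EE\langle f_1,f_2\rangle=\int_0^t\theta\lambda_1\lambda_2\oH\,du$. \qed

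\medskip
\noindent\textbf{Proof of Theorem \ref{frailty}}: Let $R_u=\exp(-\int_0^u\lambda(Z-1))$, and write $\EE_u[\,\cdot\,]=\EE[R_u\,\cdot\,]$. For functions of $Z$, this is the expectation given $Y>u$. So $\EE_uZ_u=1$ and $\EE_u(Z_u-1)^2=\sigma(u)^2$. The processes differentiated below have absolutely continuous paths, with derivatives bounded by a constant times $R_u(1+Z_u)$. By Fubini's theorem we may differentiate under the expectation for almost every $u$.

\emph{Part i).} Let $V_u=\exp(-\int_u^t\lambda_1Z)\in[0,1]$. The function $u\mapsto\oF_{\rm KM}(u)\EE_uV_u$ equals $\oF_T(t)$ at $0$ and $\oF_{\rm KM}(t)$ at $t$. Its derivative is $-\oF_{\rm KM}(u)\lambda_2\,\EE_u[(Z_u-1)V_u]$. The variance of $V_u$ is at most $1/4$, so this derivative is bounded in modulus by $\lambda_2\sigma/2$.

\emph{Part ii), the inequality.} The right-hand side of \eqref{phi} is Lipschitz in $\varphi\in[0,\pi/2]$ and vanishes at $\pi/2$. We solve \eqref{phi} with the terminal value $\varphi(t)=\epsilon\in(0,\pi/2)$ instead of $0$. The solution stays in $[\epsilon,\pi/2)$ and converges uniformly to the original one as $\epsilon\to0$. Put
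\[
p=\sin^2\varphi,\qquad z=(1-\sigma\tan\varphi)_+,\qquad\xi_u=Z_u-z(u).
\]
Then $(1-p)'=\lambda(1-z)(1-p)$ and $\EE_u\xi_u=1-z$. Where $z>0$, we also have
\begin{equation}\label{xi2}
\EE_u\xi_u^2=\sigma^2+(1-z)^2=(1-z)^2/p .
\end{equation}
Define $\beta$ by $\beta(0)=0$ and
\[
\beta'=2\kappa(1-\beta),\qquad\kappa=\frac{g\,(1-z)}{2p}\,\ind_{\{z>0\}},\qquad g=\lambda_2-\tfrac12\beta(\lambda_2-\lambda_1).
\]
This equation is polynomial in $\beta$ with bounded measurable coefficients. Its right-hand side is nonnegative on $[0,1]$ and vanishes at $1$. So the solution exists on $[0,t]$ and stays in $[0,1)$. Set
\[
v_u=\exp\Big(-\int_u^t\lambda_1\xi\Big),\qquad w_u=\min\{v_u,1/\beta(u)\},\qquad
N(u)=\EE_u\big[w_u-\tfrac12\beta w_u^2\big],
\]
with $1/0=+\infty$. The process $v$ is bounded. As a function of $(\beta,v)$, the expression $w-\frac12\beta w^2$ is continuously differentiable. Its derivative in $\beta$ is $-w^2/2$, and $v$ times its derivative in $v$ is $w-\beta w^2$. Using $Z-1=\xi-(1-z)$, we find
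\begin{equation}\label{Nprime}
N'=\lambda(1-z)N-\EE_u\big[\xi\,G(w)+\tfrac12\beta'w^2\big],\qquad
G(w)=\lambda_2w-\tfrac12\beta(\lambda_2-\lambda_1)w^2 .
\end{equation}
We claim that
\begin{equation}\label{key}
\EE_u[\xi\,G(w)]\ge\kappa\,\big(p-\EE_u(1-w)^2\big).
\end{equation}
Where $z=0$, this holds because $\xi\ge0$, $G(w)\ge0$ and $\kappa=0$. Where $z>0$, write
\[
1-G(w)/g=(1-w)(1-\eta w),\qquad\eta=\beta(\lambda_2-\lambda_1)/(2g).
\]
Since $\lambda_1\le\lambda_2$ and $2g\ge\lambda$, we have $0\le\eta\le\beta$. Thus $0\le\eta w\le1$ and $|1-G(w)/g|\le|1-w|$. By the Cauchy--Schwarz inequality and \eqref{xi2},
\[
\EE_u[\xi\,G(w)]\ge g\,(1-z)\Big(1-\sqrt{\EE_u(1-w)^2/p}\Big).
\]
The inequality $\sqrt x\le(1+x)/2$ now gives \eqref{key}.

Inserting \eqref{key} and $\beta'=2\kappa(1-\beta)$ in \eqref{Nprime} yields
\[
N'\le\lambda(1-z)N-\kappa\,\big(2N-(1-p)\big).
\]
So $M=N/(1-p)$ satisfies $M'\le-\kappa(2M-1)$, and $(2M-1)/(1-\beta)$ is nonincreasing. At $u=t$ we have $w=1$, so $M\ge1-\beta/2$ and the ratio is at least $1$. Therefore $M(0)\ge1$. Since $N(0)=\oF_T(t)\exp(\int_0^t\lambda_1z)$, this means that
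\begin{equation}\label{eps}
\oF_T(t)\ge(1-p(0))\,e^{-\int_0^t\lambda_1z}
=\cos^2\epsilon\,\exp\Big(-\int_0^t\big[\lambda_1+\lambda_2(1-z)\big]du\Big).
\end{equation}
Letting $\epsilon\to0$ proves \eqref{speed}.

\emph{Part ii), sharpness.} Keep $\epsilon>0$, and extend $\varphi$ by the constant $\epsilon$ on $[t,t_0]$, with $p$ and $z$ defined as before. Let $\bar p=\min(p,1/\theta)$. Note that $z=0$ exactly when $p\ge1/\theta$. Let $\Psi_u$ be the continuous function on $[0,1]$ with $\Psi_u(0)=0$, with slope $z+(1-z)/\bar p$ up to $\bar p$ and slope $z$ afterwards. Then $\Psi_u(1)=1$ and $\int_0^1(\Psi_u')^2=\theta(u)$, both when $z>0$ and when $z=0$.

For $\omega$ uniform on $(0,1)$, solve
\[
\dot x_u=\lambda(u)\,\big(x_u-\Psi_u(x_u)\big),\qquad x_0=\omega,
\]
and put $Z_u=\Psi_u'(x_u)$, using right derivatives. This process is bounded. Each map $\omega\mapsto x_u(\omega)$ is an increasing bi-Lipschitz bijection of $[0,1]$. For each $u$, only one $\omega$ has $x_u(\omega)=\bar p(u)$. So for almost every $\omega$ this equality holds only on a null set of times. For such $\omega$, let $\omega'\to\omega$ in
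\[
\frac{x_u(\omega')-x_u(\omega)}{\omega'-\omega}
=\exp\int_0^u\lambda(s)\Big(1-\frac{\Psi_s(x_s(\omega'))-\Psi_s(x_s(\omega))}{x_s(\omega')-x_s(\omega)}\Big)ds
\]
to obtain $\partial_\omega x_u=R_u$. Hence $x_u$ is uniform under $R_u\,d\omega$. It follows that $\EE R_u=1$, $\EE_uZ_u=1$ and $\EE_uZ_u^2=\theta(u)$. So this process has the prescribed $(\lambda_1,\lambda_2,\theta)$.

Since $\Psi_u(p)=1-z(1-p)$, the function $p$ is itself a trajectory on $[0,t]$. Every $\omega>p(0)$ therefore has $Z_u=z(u)$ on $[0,t]$. These $\omega$ contribute exactly the right-hand side of \eqref{eps} to $\oF_T(t)$. Let $\nu_0=\min\lambda_1/\lambda>0$. By Jensen's inequality, the other $\omega$ contribute at most
\[
\Big(\EE\big[e^{-\int_0^t\lambda Z}\,\ind_{\{\omega<p(0)\}}\big]\Big)^{\nu_0}=\big(\oH(t)\sin^2\epsilon\big)^{\nu_0}.
\]
This tends to $0$ with $\epsilon$, which proves sharpness.

\emph{Part iii).} Since $\lambda_1/\lambda$ is nonincreasing, there is a probability measure $\mu$ on $[0,t]$ with $\mu([u,t])=\lambda_1(u)/\lambda(u)$ for $0<u\le t$. By Jensen's inequality,
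\[
\oF_T(t)/\oF_{\rm KM}(t)=\EE\exp\int\log R_u\,\mu(du)\le\int\EE R_u\,\mu(du)=1 .
\]
For sharpness, cut $[0,t]$ into $J$ equal blocks. On each block, and on $[t,t_0]$, use an independent frailty process with the prescribed $(\lambda_1,\lambda_2,\theta)$, built as above. The concatenated process has the same three functions, and $\oF_T(t)/\oF_{\rm KM}(t)$ factorizes over the blocks. On each block the solution of \eqref{phi} is $O(1/J)$. By part ii), each factor is at least $\exp(-O(J^{-2}))$. So the product tends to $1$ as $J\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{est}}: \emph{Part i).} All the estimators and their targets lie in $[0,1]$, so we may assume that $K\le n$. The letter $c$ denotes constants that depend only on $B$.

Let $(x_k,y_k)$ be one of the pairs $(d_k,a_k)$, $(d_k,b_k)$, $(b_k,r_k)$. In each case $o_k=x_k/y_k\le B^2/K$ and $y_k\ge1/(BK)$. Dropping the index $k$, write $I=n\hat x$, $J=n\hat y$, $N=I+J$ and $\hat o=I/(J+1)$. Let $\mathcal F_k$ be generated by $N$ and the counts of the earlier periods, and let $\EE'$ be the expectation given $\mathcal F_k$. Under $\EE'$, the count $I$ is binomial with parameters $N$ and $o/(1+o)$. Shifting the index in the binomial sum gives
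\[
\EE'\hat o=o-o\,\EE'\ind_{\{J=0\}},\qquad
\EE'\hat o^2=o\,\EE'\Big[\frac{I+1}{J}\ind_{\{J\ge1\}}\Big],
\]
\[
\EE'\frac1{J+1}\le\frac{1+o}{N+1},\qquad
\EE'\frac1{(J+1)(J+2)}\le\frac{(1+o)^2}{(N+1)(N+2)} .
\]
For $J\ge1$,
\[
\frac{I+1}J-\hat o=\frac{N+1}{J(J+1)}\le\frac{3(N+1)}{(J+1)(J+2)} .
\]
Using also $\ind_{\{J=0\}}\le1/(J+1)$, we obtain
\[
|\EE'\hat o-o|\le\frac{o(1+o)}{N+1},\qquad\EE'(\hat o-o)^2\le\frac{5o(1+o)^2}{N+1}.
\]
The count $N$ is binomial with parameters $n$ and $x+y$, so $\EE(N+1)^{-1}\le BK/n$. Hence, summed over $k$, each of the last two bounds has expectation at most $cK/n$. Next,
\[
\Big|\log\frac{1+\hat o}{1+o}-\frac{\hat o-o}{1+o}\Big|\le\tfrac12(\hat o-o)^2 .
\]
The variables $(\hat o_k-\EE'\hat o_k)/(1+o_k)$ are martingale differences. Doob's $L^2$ inequality therefore gives $\EE\zeta\le c\sqrt{K/n}$, where
\[
\zeta=\max_{k\le K}\max\big\{|\log(\hat\Gamma_k/\Gamma_k)|,\ |\log(\hat\Xi_k/\Xi_k)|,\ |\log(\hat\Omega_k/\Omega_k)|\big\}.
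\]

The three true products lie in $[1,e^{B^2}]$. On the event $\{\zeta\le1\}$, replacing the estimated products by the true ones thus changes $\hat L$, $\hat U$ and $\hat\Delta$ by at most $c\zeta$. The sums that remain have bounded monotone weights. By summation by parts, their errors are at most $c$ times the largest error of the empirical sub-distribution functions. That error has expectation $O(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Finally $\PP(\zeta>1)\le\EE\zeta$. This proves i).

\emph{Part ii).} Let $h=1/(4K)$ and $r_k=(1-h)^{2k}\ge1/2$. For $\epsilon\in[0,1]$, define a law $Q_\epsilon$ of the data by
\[
e_k=h\,r_{k-1},\qquad b_k=h(1-h)\,r_{k-1},\qquad d_k=(1+\epsilon)h^2r_{k-1}.
\]
The KM limit does not depend on $\epsilon$, and the inequalities defining $\mathcal R$ hold with $B=16$. The law $Q_0$ comes from two independent times with constant hazard $h$. We take their law as $P_0$. By Theorem \ref{main}, it has $L(K,0)=U(K,0)=\oF_{\rm KM}(K)$.

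Under $Q_\epsilon$, every $\theta_k$ equals $\theta=(1+\epsilon)/(1+\epsilon h)\in[1+\epsilon/2,2]$. So $(m_k)$ is nonnegative and nonincreasing, and Theorem \ref{main} provides an affiliated law $P_1$ that generates $Q_\epsilon$. For this law,
\[
\oF_{\rm KM}(K)-U(K,0)=\sum_{u=1}^Kb_u\big[(1-h)^{K-u}-(1-\theta h)^{K-u}\big]
\ge\frac{3h}8\cdot\frac{\epsilon h}4\cdot\frac{K(K-1)}2\ge\frac\epsilon{700}.
\]
Here we used $b_u\ge3h/8$, the mean value theorem and $(1-2h)^K\ge1/2$. On the other hand,
\[
\chi^2(Q_\epsilon,Q_0)=\frac{\epsilon^2h^2}{1-h}\sum_{k=1}^Kr_{k-1}\le\frac{\epsilon^2}K .
\]
The Kullback--Leibler divergence is at most $\chi^2$. By Pinsker's inequality, the laws of the two samples are within $\epsilon\sqrt{n/K}$ in total variation. Taking $\epsilon=\delta\varepsilon_n$ completes the proof. \qed

\section{Table}
\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$t$ & True $\oF_T(t)$ & KM limit & Peterson bounds & $[L,U]$ & Bound \eqref{speed}\\
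\hline
0.5 & 0.755 & 0.779 & $[0.607,\,0.803]$ & $[0.750,\,0.758]$ & 0.755\\
1.0 & 0.538 & 0.607 & $[0.368,\,0.684]$ & $[0.500,\,0.552]$ & 0.532\\
1.5 & 0.365 & 0.472 & $[0.223,\,0.612]$ & $[0.303,\,0.390]$ & 0.346\\
\hline
\end{tabular}
\caption{Population values for the example of Section \ref{sec:num}, in the limit of a fine grid.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{BM} T. Bedford and I. Meilijson (1997). A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other. \emph{Ann. Statist.} 25.
\bibitem{CG} M. Chen and W. Gui (2026). Copula-based dependent censoring with a partially activated Marshall--Olkin common shock. arXiv:2612.01691.
\bibitem{Cla} D. G. Clayton (1978). A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika} 65.
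\bibitem{Cr96} M. Crowder (1996). On assessing independence of competing risks when failure times are discrete. \emph{Lifetime Data Anal.} 2.
\bibitem{Cr97} M. Crowder (1997). A test for independence of competing risks with discrete failure times. \emph{Lifetime Data Anal.} 3.
\bibitem{CV} C. Czado and I. Van Keilegom (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110.
\bibitem{DV} N. W. Deresa and I. Van Keilegom (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem{EH} M. Escobar-Bach and S. Helali (2023). Dependent censoring with simultaneous death times based on the Generalized Marshall--Olkin model. arXiv:2309.03682.
\bibitem{Fre} J. E. Freund (1961). A bivariate extension of the exponential distribution. \emph{J. Amer. Statist. Assoc.} 56.
\bibitem{GHW} D. Gueye, S. Helali and M. Wade (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.
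\bibitem{Hel} S. Helali (2026). Extended generalized Marshall--Olkin model for dependent censoring. As cited in \cite{CG,GHW}.
\bibitem{Kar} S. Karlin (1968). \emph{Total Positivity}. Stanford University Press.
\bibitem{KM} J. P. Klein and M. L. Moeschberger (1988). Bounds on net survival probabilities for dependent competing risks. \emph{Biometrics} 44.
\bibitem{LP} X. Li and F. Pellerey (2011). Generalized Marshall--Olkin distributions and related bivariate aging properties. \emph{J. Multivariate Anal.} 102.
\bibitem{MT} L. Mandelstam and I. Tamm (1945). The uncertainty relation between energy and time in non-relativistic quantum mechanics. \emph{J. Phys. USSR} 9.
\bibitem{MO} A. W. Marshall and I. Olkin (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62.
\bibitem{MW} P. R. Milgrom and R. J. Weber (1982). A theory of auctions and competitive bidding. \emph{Econometrica} 50.
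\bibitem{Oak} D. Oakes (1989). Bivariate survival models induced by frailties. \emph{J. Amer. Statist. Assoc.} 84.
\bibitem{Pet} A. V. Peterson (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proc. Natl. Acad. Sci. USA} 73.
\bibitem{PK} J. Pinto and N. Kolev (2015). Extended Marshall--Olkin model and its dual version. In \emph{Marshall--Olkin Distributions: Advances in Theory and Applications}. Springer.
\bibitem{RW} L.-P. Rivest and M. T. Wells (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.} 79.
\bibitem{ScR} D. O. Scharfstein and J. M. Robins (2002). Estimation of the failure time distribution in the presence of informative censoring. \emph{Biometrika} 89.
\bibitem{SR} E. V. Slud and L. V. Rubinstein (1983). Dependent competing risks and summary survival curves. \emph{Biometrika} 70.
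\bibitem{Ted} L. Tedesco (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
\bibitem{Tsi} A. Tsiatis (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72.
\bibitem{ZK} M. Zheng and J. P. Klein (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82.
\end{thebibliography}

\end{document}
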